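\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\def \I{\mathbb{I}}
\def \R{\mathbb{R}}
\def \F{\mathbb{F}}
\def \Ac{\mathcal{A}}
\def \Fc{\mathcal{F}}
\def \Xc{\mathcal{X}}
\def \eps{\varepsilon}
\def \ep{\hbox{ }\hfill$\Box$}

\begin{document}

\title{A short proof of the smooth-fit property \\ in one-dimensional optimal switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of Pham's theorem that the value functions of a one-dimensional optimal switching problem are $C^1$ in the interior of the state space. The assumptions are his: finitely many regimes, Lipschitz data, positive volatility, constant positive switching costs obeying the triangle inequality, and an infinite horizon with a large discount rate. Postponing the payment of the costs removes them from the dynamic programming principle, and It\^o's formula then shows that each value function stays quadratically close to its chords. No differential equation and no study of the switching regions is needed. The proof also shows that the derivatives are locally Lipschitz, uniformly in the costs.
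\end{abstract}

\vspace{5mm}

\noindent {\bf Key words:} Optimal switching, smooth fit, dynamic programming, exit times, semiconvexity.

\vspace{3mm}

\noindent {\bf MSC Classification (2020):} 93E20, 60G40, 49L20.

\newpage

\section{Introduction}

We consider a real-valued diffusion whose coefficients depend on a regime $I_t$, chosen by a controller from a finite set:
\[
dX_t = b(X_t,I_t)\,dt + \sigma(X_t,I_t)\,dW_t .
\]
The controller moves to regime $\kappa_n$ at a stopping time $\tau_n$, pays $g_{ij}$ for each move from $i$ to $j$, and seeks the largest value of
\[
E\Big[ \int_0^\infty e^{-\rho t} f(X_t,I_t)\,dt - \sum_{n\geq 1} e^{-\rho\tau_n} g_{\kappa_{n-1}\kappa_n} \Big].
\]
Let $v_i(x)$ be the supremum for the initial state $x$ and the initial regime $i$. Pham \cite{pha07} proved that the $v_i$ are $C^1$ in the interior of the state space when $b,\sigma,f$ are Lipschitz, $\sigma>0$, the costs are positive and obey the triangle inequality, and $\rho$ is large. This is the smooth-fit property. Its difficulty is that the obstacle for $v_i$ is built from the other $v_j$, which are not known in advance to be smooth or convex.

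The proof in \cite{pha07}, see also \cite[Section 5.3]{pha09}, passes from the dynamic programming principle to a system of variational inequalities in the viscosity sense. It obtains $C^2$ regularity in the continuation regions from a Dirichlet problem and a uniqueness theorem. It then decomposes the switching regions, finds one-sided derivatives by a case analysis, and excludes corners with test functions.

Later arguments use additional structure. Bayraktar and Egami \cite{bayega10} derive smooth fit from concave majorants, for two regimes with common dynamics and under conditions on the shape of the rewards. Federico, Ferrari and Rosestolato \cite{ffr25} show that semiconvex supersolutions of nondegenerate Bellman equations are $C^1$; semiconvexity has to be supplied, and the usual criterion for it requires more than Lipschitz data. The closest argument in outline is that of Ha and Jeon \cite[Theorem 3.3 and Corollary 3.6]{hajeo26}. In their finite-horizon model the rewards are affine and the regimes share one geometric Brownian motion, so the value functions are convex. The option of not switching bounds the second derivative from above, which gives $C^{1,1}$ regularity and smooth fit. On bounded domains and under other assumptions, $C^{1,1}$ estimates for switching systems have long been obtained by penalization \cite{evafri79,lenbel83}; see also \cite{ale16}.

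We bound the second derivative from both sides under the assumptions of \cite{pha07}. The main observation is that the controller can only gain if all costs incurred up to a stopping time $\theta$ are paid at $\theta$. Since $v_i\geq v_j-g_{ij}$, these costs then outweigh any advantage of being in another regime at $\theta$. We are left with two inequalities for the single function $v_i$, in which neither the costs nor the other value functions appear. When $\theta$ is the exit time from a short interval, they say that $v_i$ is close to its chord, and the theorem follows. Comparison with chords at exit times is Dynkin's classical device for excessive functions \cite{dyn65,daykar03}, and summing the inequalities $v_i\geq v_j-g_{ij}$ along a control is familiar from verification theorems. Our contribution is to combine the two so that the coupling between the regimes never has to be analysed.

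Section 2 gives the setting and the theorem. Section 3 removes the costs from the dynamic programming principle, and Section 4 proves the theorem. The dynamic programming principle itself is taken as known in \cite{pha07}; for completeness, the appendix recalls a proof of the case we use.

\section{Problem formulation and assumptions}

The state space is an interval $\Xc\subset\R$ with endpoints $-\infty\leq\ell<r\leq\infty$, and the set of regimes is $\I_d=\{1,\ldots,d\}$. Let $W$ be an $\F$-Brownian motion on a space $(\Omega,\Fc,\F=(\Fc_t)_{t\geq0},P)$ satisfying the usual conditions. The data are functions $b,\sigma,f:\Xc\times\I_d\to\R$ and constants $g_{ij}$, with $g_{ii}=0$. We write $b_i=b(\cdot,i)$, and likewise for other functions. The hypotheses are those of \cite{pha07}:

\begin{itemize}
\item[{\bf (H1)}] $|b_i(x)-b_i(y)|+|\sigma_i(x)-\sigma_i(y)|\leq L|x-y|$ for all $x,y\in\Xc$ and $i\in\I_d$.
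\item[{\bf (H2)}] Each $\sigma_i$ is positive on $(\ell,r)$.
\item[{\bf (H3)}] Each $f_i$ is Lipschitz on $\Xc$.
\item[{\bf (H4)}] $g_{ij}>0$ for $i\neq j$, and $g_{ik}\leq g_{ij}+g_{jk}$ for all $i,j,k\in\I_d$.
\end{itemize}
As in that paper, the diffusion of each regime is assumed to stay in $\Xc$, and the discount rate is assumed to be large. Throughout, $\rho>L+L^2/2$ will do.

A control $\alpha=(\tau_n,\kappa_n)_{n\geq1}$ consists of stopping times $\tau_n\geq0$, strictly increasing while finite and tending to infinity a.s., and of $\Fc_{\tau_n}$-measurable regimes $\kappa_n\in\I_d$. We write $\Ac$ for the set of controls and $\alpha^0$ for the control that never switches. Given $(x,i)\in\Xc\times\I_d$, put $\tau_0=0$, $\kappa_0=I_{0-}=i$, and $I_t=\kappa_n$ for $\tau_n\leq t<\tau_{n+1}$. The state $X$ is the continuous $\Xc$-valued strong solution of
\begin{equation}\label{sde}
dX_t=b(X_t,I_t)\,dt+\sigma(X_t,I_t)\,dW_t,\qquad X_0=x.
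\end{equation}
The expected gain and the value functions are
\begin{align}
J(x,i,\alpha)&=E\Big[\int_0^\infty e^{-\rho t}f(X_t,I_t)\,dt-\sum_{n\geq1}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}\Big],\nonumber\\
v_i(x)=v(x,i)&=\sup_{\alpha\in\Ac}J(x,i,\alpha).\label{defv}
\end{align}

\begin{Theorem}\label{main}
In this setting, under {\bf (H1)}--{\bf (H4)}, each $v_i$ is continuously differentiable on $(\ell,r)$. Its derivative is locally Lipschitz there, with constants that do not depend on the switching costs. Moreover, $v_i'(x)=v_j'(x)$ at every $x\in(\ell,r)$ where $v_i(x)=v_j(x)-g_{ij}$.
\end{Theorem}

\section{Dynamic programming and postponement of the costs}

This section uses {\bf (H1)}, {\bf (H3)} and {\bf (H4)}. We begin with the usual check that the problem is well posed.

\begin{Lemma}\label{growth}
The gain $J(x,i,\alpha)$ is well defined in $[-\infty,\infty)$, and $|v_i(x)|\leq C(1+|x|)$ for a constant $C$ independent of the costs.
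\end{Lemma}
{\bf Proof.} Choose $\lambda$ with $L+L^2/2<\lambda<\rho$. By {\bf (H1)}, $2\xi b_j(\xi)+\sigma_j^2(\xi)\leq2\lambda\xi^2+C$ for all $\xi$ and $j$. It\^o's formula, localization and Gronwall's lemma give, for every control,
\begin{equation}\label{moment}
E[X_t^2]\leq Ce^{2\lambda t}(1+x^2).
\end{equation}
Hence $E\int_0^\infty e^{-\rho t}|f(X_t,I_t)|\,dt\leq C(1+|x|)$ by {\bf (H3)}. Dropping the costs bounds $v_i$ from above, and using $\alpha^0$ bounds it from below.
\ep

\vspace{3mm}

The following principle is standard: see \cite{tanyon93} for a finite horizon, \cite[Section 5.3]{pha09} for the present setting, and the appendix. It is usually stated without the restriction on $X_\theta$.

\vspace{2mm}

\noindent{\sc Dynamic programming principle.} Fix $(x,i)\in\Xc\times\I_d$. For each $\alpha\in\Ac$, let $\theta=\theta^\alpha$ be an a.s.\ finite stopping time such that $X_\theta$ takes finitely many values. Then
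\begin{equation}\label{dpp}
v_i(x)=\sup_{\alpha\in\Ac}E\Big[\int_0^\theta e^{-\rho t}f(X_t,I_t)\,dt+e^{-\rho\theta}v(X_\theta,I_\theta)-\sum_{n=1}^{N}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}\Big],
\end{equation}
where $N=\max\{n\geq0:\tau_n\leq\theta\}$, so that $I_\theta=\kappa_N$.

\vspace{2mm}

The next lemma is the key step. In its terminal reward, the index is the {\em initial} regime $i$, whatever the regime at time $\theta$.

\begin{Lemma}\label{postpone}
With $x$, $i$ and $\theta$ as above, set
\[
G(\alpha)=E\Big[\int_0^\theta e^{-\rho t}f(X_t,I_t)\,dt+e^{-\rho\theta}v_i(X_\theta)\Big].
\]
Then $G(\alpha^0)\leq v_i(x)\leq\sup_{\alpha\in\Ac}G(\alpha)$.
\end{Lemma}
{\bf Proof.} For the first inequality, take $\alpha=\alpha^0$ in \eqref{dpp}. For the second, note that \eqref{dpp} with the stopping time $0$ and an immediate switch gives $v_k-v_j\leq g_{jk}$ on $\Xc$ for all $j,k$. Sum these inequalities at the point $X_\theta$ along $\kappa_0=i,\kappa_1,\ldots,\kappa_N$. As the costs are nonnegative and $\tau_n\leq\theta$ for $n\leq N$, we get
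\[
e^{-\rho\theta}\big(v(X_\theta,I_\theta)-v_i(X_\theta)\big)
\;\leq\;e^{-\rho\theta}\sum_{n=1}^Ng_{\kappa_{n-1}\kappa_n}
\;\leq\;\sum_{n=1}^Ne^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}.
\]
So the expectation in \eqref{dpp} is at most $G(\alpha)$.
\ep

\begin{Remark}
{\rm The results of this section do not by themselves imply differentiability. They hold for $\Xc=\R$, $d=2$, $b=\sigma=0$, $f_1=0$, $f_2(x)=\rho x$ and $g_{12}=g_{21}=1$, and in that case $v_1(x)=(x-1)^+$.}
\end{Remark}

\section{The smooth-fit property}

We now assume {\bf (H1)}--{\bf (H4)}, and fix $i\in\I_d$ and $x_0\in(\ell,r)$. Take an interval $K=[x_0-2h,x_0+2h]\subset(\ell,r)$ with $h>0$. By {\bf (H2)}, the continuity of the data and Lemma \ref{growth}, there are $a,M>0$, independent of the costs, such that
\[
\sigma_j^2\geq a\quad\mbox{and}\quad|b_j|,\;|f_j|,\;\rho|v_j|\leq M\qquad\mbox{on }K,\mbox{ for all }j\in\I_d.
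\]
Put $\Lambda=2M/a$. Decreasing $h$ preserves these bounds, so we may assume that $K$ has length at most $1/\Lambda$.

\begin{Lemma}\label{chord}
Let $y<x<z$ be points of $K$. Let $c$ be the affine function equal to $v_i$ at $y$ and $z$, and let $p$ be its slope. Then
\begin{equation}\label{est}
|v_i(x)-c(x)|\leq\Lambda\,(2+|p|)\,(x-y)(z-x).
\end{equation}
\end{Lemma}
{\bf Proof.} Start from $(x,i)$ with any control $\alpha$, and let $\theta$ be the exit time of $X$ from $(y,z)$. On $[y,z]$, the function $q(\xi)=(\xi-y)(z-\xi)$ is nonnegative and satisfies, for every $j$,
\[
\tfrac12\sigma_j^2q''+b_jq'\leq-a+M(z-y)\leq-a/2.
\]
By It\^o's formula, $0\leq E[q(X_{\theta\wedge t})]\leq q(x)-\frac a2E[\theta\wedge t]$. Hence $E[\theta]\leq2q(x)/a$.

In particular $\theta<\infty$ and $X_\theta\in\{y,z\}$ a.s., so $v_i(X_\theta)=c(x)+p(X_\theta-x)$. The stochastic integral in \eqref{sde} has mean zero at $\theta$, because $\sigma$ is bounded on $K$ and $E[\theta]<\infty$. Therefore
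\[
G(\alpha)-c(x)=E\Big[\int_0^\theta e^{-\rho t}f(X_t,I_t)\,dt-(1-e^{-\rho\theta})v_i(X_\theta)+p\int_0^\theta b(X_t,I_t)\,dt\Big].
\]
The three terms are bounded in absolute value by $M\theta$, $M\theta$ and $M|p|\theta$. Thus $|G(\alpha)-c(x)|\leq\Lambda(2+|p|)q(x)$ for every $\alpha$, and Lemma \ref{postpone} gives \eqref{est}.
\ep

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{main}.} Let $U=(x_0-h,x_0+h)$.

\vspace{1mm}

\noindent{\bf 1.} Given $y<x$ in $U$, apply \eqref{est} with $z=x_0+2h$. Then $|p|\leq2M/(\rho h)$ and $\Lambda(z-x)\leq1$, so
\[
\frac{|v_i(x)-v_i(y)|}{x-y}\leq|p|+(2+|p|)\leq2+\frac{4M}{\rho h}.
\]
This bounds the slope of every chord of $v_i$ over $U$. With $B=4\Lambda(1+M/(\rho h))$, estimate \eqref{est} now gives
\begin{equation}\label{est2}
|v_i(x)-c(x)|\leq B(x-y)(z-x)\qquad\mbox{for all }y<x<z\mbox{ in }U.
\end{equation}

\noindent{\bf 2.} The function $x^2$ lies below its chord over $[y,z]$ by exactly $(x-y)(z-x)$. So \eqref{est2} says that $v_i(x)+Bx^2$ is convex and $v_i(x)-Bx^2$ is concave on $U$. By the first property, $v_i$ has one-sided derivatives with $v'_{i,-}\leq v'_{i,+}$. By the second, $v'_{i,-}\geq v'_{i,+}$. Hence $v_i$ is differentiable on $U$. Moreover $v_i'(x)+2Bx$ is nondecreasing and $v_i'(x)-2Bx$ is nonincreasing, so $v_i'$ is $2B$-Lipschitz on $U$. The point $x_0$ was arbitrary, and neither $U$ nor $B$ depends on the costs.

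\vspace{1mm}

\noindent{\bf 3.} The function $v_i-v_j+g_{ij}$ is nonnegative and differentiable on $(\ell,r)$, so its derivative vanishes at each of its zeros.
\ep

\begin{Remark}
{\rm The size of $\rho$, the Lipschitz conditions and the triangle inequality serve only to set up the problem and to justify \eqref{dpp}. Once \eqref{dpp} holds for some $\rho>0$, the proof needs only that $g_{ij}\geq0$ and that $b$, $\sigma$, $1/\sigma$, $f$ and $v$ are locally bounded on $(\ell,r)$.}
\end{Remark}

\section*{Appendix: Proof of the dynamic programming principle}

The argument is classical; see \cite{kry80,elktan13} for the approximation by step controls. No measurable selection theorem is needed, because $X_\theta$ takes finitely many values.

Since $g_{ii}=0$, we may identify a control with its regime process $I$, which is an arbitrary adapted c\`adl\`ag process in $\I_d$. Its cost is $\sum_{t\geq0}e^{-\rho t}g_{I_{t-}I_t}$. By {\bf (H4)}, this cost does not increase if consecutive switches are delayed to a common time and merged.

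\vspace{2mm}

\noindent(1) {\it Reduction to controls adapted to $W$.} Given $I$ and $m\geq1$, put $I^m_t=I_{\min(\lfloor mt\rfloor/m,\,m)}$, and let $X^m$ be the corresponding state. The control $I^m$ costs no more than $I$. Almost surely, at each $t$ that is not a jump time of $I$, we have $I^m_t=I_t$ for large $m$. By {\bf (H1)}, Gronwall's lemma and dominated convergence,
\[
E|X^m_t-X_t|^2\leq C_t\,E\int_0^t(1+X_s^2)1_{\{I^m_s\neq I_s\}}\,ds\longrightarrow0.
\]
By {\bf (H3)} and the uniform bound \eqref{moment}, the expected running profits converge. Thus $\liminf_mJ(x,i,I^m)\geq J(x,i,I)$.

The diffusion of each regime is Markov with respect to $\F$. So maximizing $J$ over the controls that switch only at the times $k/m$, $0\leq k\leq m^2$, is a Markov decision problem with finitely many dates and actions. Backward induction gives an optimal control for it in which $I_{k/m}$ is a Borel function of $(X_{k/m},I_{(k/m)-})$. Such a control is adapted to the augmented filtration of $W$. The supremum in \eqref{defv} may therefore be restricted to controls adapted to $W$. In particular, $v$ is the same on every filtered probability space carrying a Brownian motion.

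\vspace{2mm}

\noindent(2) {\it Proof of \eqref{dpp}.} Fix a control and write its total gain as $\Gamma+e^{-\rho\theta}R$, where $\Gamma$ collects the profits and costs on $[0,\theta]$. Up to a null set, $\Omega$ is the union of finitely many events $A=\{X_\theta=\xi,\,I_\theta=j\}$ of positive probability. Let $Q_A$ be the probability with density proportional to $e^{-\rho\theta}1_A$. This density is $\Fc_\theta$-measurable, so $\widetilde W=W_{\theta+\cdot}-W_\theta$ is an $(\Fc_{\theta+t})$-Brownian motion under $Q_A$. On this space, $R$ is the gain of the control $I_{\theta+\cdot}$ started from $(\xi,j)$. By (1), $E^{Q_A}[R]\leq v_j(\xi)$. Multiplying by $E[e^{-\rho\theta}1_A]$ and summing over $A$, we obtain
\[
J(x,i,I)\leq E\big[\Gamma+e^{-\rho\theta}v(X_\theta,I_\theta)\big].
\]
Conversely, follow $I$ up to time $\theta$, and on each $A$ continue with an $\eps$-optimal control for $(\xi,j)$ that is adapted to $\widetilde W$. If both controls switch at $\theta$, merge the two switches. The resulting control has total gain at least $\Gamma+e^{-\rho\theta}R'$, where $E^{Q_A}[R']\geq v_j(\xi)-\eps$ for each $A$. Hence
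\[
v_i(x)\geq E\big[\Gamma+e^{-\rho\theta}v(X_\theta,I_\theta)\big]-\eps.
\]
Letting $\eps\to0$ and taking the supremum over $I$ in both inequalities proves \eqref{dpp}.
\ep

\end{document}
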